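# On the Stagnation of the Modified Lanczos Method for Positive Definite Systems with Several Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Lanczos algorithm of Parlett and Saad solves a second linear system by extending the orthonormal basis saved from a first one. We determine its convergence, in exact arithmetic, for symmetric positive definite matrices. Up to a term that decays at the conjugate gradient rate, the second error is a multiple of the error that the enlarged subspace leaves in the *first* system. In the worst case, any number $p\ge2$ of steps is worth exactly two conjugate gradient steps, so the method is not equivalent to block Lanczos. For a Gaussian second residual, a fixed condition number and a fixed length of the first run, the relative error stalls at the level $N^{-1/2}$, where $N$ is the order of the matrix. It stays there for nearly $N$ steps when most eigenvalues are well spaced and well represented in the first residual. For a model problem we find the limiting shape of this plateau.

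## 1. Introduction

Implicit time stepping and continuation methods lead to linear systems

$$Ax^{(i)}=b^{(i)},\qquad i=1,2,\dots \tag{1}$$

in which a right-hand side becomes known only after the previous system has been solved. If the first system is solved by $m$ steps of the Lanczos algorithm, the second can be projected onto the saved vectors $v_1,\dots,v_m$. To refine the result, Saad [9], following Parlett [8], starts a new Lanczos recurrence and orthogonalizes each new vector against $v_m$ as well. This single extra operation keeps the entire basis orthonormal. The resulting Galerkin method is called the modified Lanczos algorithm.

The question of this paper is how fast that algorithm converges. Proposition 3 of [9] states that $m$ of its steps reproduce the block Lanczos method [7], which would imply the Chebyshev rate. We will see that this is true for $m\le2$ and false for every $m\ge3$. The abstract of the journal version [10] no longer mentions the equivalence, but we know of no published counterexample, nor of a convergence analysis replacing it. Our statements refer to the algorithm as it is written in [9].

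Later work has dealt with related methods; see [12] for a survey. Seed methods, which use the projection alone, are studied in [1, 3]. The augmented and deflated conjugate gradient (CG) methods [5, 11] also keep their residuals orthogonal to the saved vectors, and they do satisfy the Chebyshev bound. Their operator differs from that of the modified Lanczos algorithm by a matrix of rank one, and our results measure the effect of this difference. Breakdown is known for deflated minimal residual methods [6], where the projected operator is singular. Here every projected matrix is positive definite, and the stagnation occurs for typical right-hand sides.

We first recall the algorithm and derive a formula for its error. We then find the exact worst case and analyse random right-hand sides. Finally we discuss two remedies, one of which does deliver the block Lanczos approximation sequentially. Exact arithmetic is assumed throughout.

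## 2. The modified Lanczos algorithm

Let $A$ be symmetric of order $N$, with spectrum in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. We set

$$\kappa=\frac{\lambda_+}{\lambda_-},\qquad \gamma=\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-},$$

and denote by $\mathcal T_p$ the Chebyshev polynomial of the first kind of degree $p$. For $B$ positive definite, $\|x\|_B=(Bx,x)^{1/2}$, and $\operatorname{dist}_B$ is the corresponding distance.

Suppose that $m\ge1$ Lanczos steps on the first system have produced

$$AV_m=V_mT_m+\beta\,u\,e_m^T,\qquad u=v_{m+1},\quad \beta=\beta_{m+1}>0 . \tag{2}$$

The orthonormal columns of $V_m$ span the Krylov subspace $K_m=K_m(A,v_1)$, and $T_m$ is tridiagonal. Let $d_j$ be the error in the first system after $j\le m$ steps. Its residual $Ad_j$ is a nonzero multiple of $v_{j+1}$.

Given a guess $x_0$ for the second system, with residual $r_0=b^{(2)}-Ax_0$, the Lanczos-Galerkin approximation is $z_0=x_0+V_mT_m^{-1}V_m^Tr_0$. Its residual $\bar r$, which we assume to be nonzero, lies in the subspace $H=K_m^\perp$ of dimension $n=N-m$.

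**Modified Lanczos Algorithm**

1. *Start:* $w_1=\bar r/\|\bar r\|$, $\ \bar\beta_1w_0=0$.
2. *Iterate:* for $j=1,2,\dots,p$ compute $\bar\alpha_j=(Aw_j,w_j)$, $\delta_j=(Aw_j,v_m)$ and the unit vector $w_{j+1}$ given by
$$\bar\beta_{j+1}w_{j+1}=Aw_j-\bar\alpha_jw_j-\bar\beta_jw_{j-1}-\delta_jv_m .$$
3. *Form* the Galerkin approximation $z_p$ in $z_0+K_{m,p}$, where $K_{m,p}=\operatorname{span}\{v_1,\dots,v_m,w_1,\dots,w_p\}$.

If the recurrence stops because some $\bar\beta_{j+1}$ vanishes, we keep $K_{m,p}$ and $z_p$ constant from then on. The quantity to be studied is

$$E_p=\|x^{(2)}-z_p\|_A=\|b^{(2)}-Az_p\|_{A^{-1}},$$

which is nonincreasing in $p$.

Let $C$ be the section of $A$ in $H$. By (2), the splitting $K_m\oplus H$ gives

$$A=\begin{bmatrix}T_m&\beta e_mu^T\\ \beta ue_m^T&C\end{bmatrix}. \tag{3}$$

In particular $Aw_j-\delta_jv_m=Cw_j$. The $w_j$ are thus the ordinary Lanczos vectors of $C$, and

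$$K_{m,p}=K_m\oplus L_p,\qquad L_p=K_p(C,\bar r).$$

On the other hand, eliminating the first block in (3) leaves the positive definite Schur complement

$$S=C-\tau uu^T,\qquad \tau=\beta^2e_m^TT_m^{-1}e_m .$$

If $x_\perp$ is the component of a vector $x$ in $H$, then $\operatorname{dist}_A(x,K_m)=\|x_\perp\|_S$. If moreover $Ax\in H$, then $Ax=Sx_\perp$. Hence

$$E_p=\operatorname{dist}_S(S^{-1}\bar r,\,L_p), \tag{4}$$

and the residual of $z_p$ is $\bar r-Sy$, where $y\in L_p$ attains this distance. In other words, the algorithm solves a system with matrix $S$ in a Krylov subspace of the matrix $C$.

We will use the notation

$$a=\sqrt\tau\,C^{-1/2}u,\qquad \vartheta=\|a\|^2 .$$

Since $S=C^{1/2}(I-aa^T)C^{1/2}$, we have $0<\vartheta<1$. Let $L$ be a subspace of $H$, let $P$ be the orthogonal projector onto $C^{1/2}L$, and let $h=C^{-1/2}r$ with $r\in H$. The Sherman–Morrison formula, applied on $H$ and on the range of $P$, gives

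$$\operatorname{dist}_S(S^{-1}r,L)^2=\|h\|^2+\frac{(a,h)^2}{1-\vartheta}-\|Ph\|^2-\frac{(Pa,h)^2}{1-\|Pa\|^2}. \tag{5}$$

## 3. The error of the modified Lanczos approximation

Consider the factor by which a projection onto $K_{m,p}$ would reduce the error left in the first system:

$$\sigma_p=\frac{\operatorname{dist}_A(d_m,K_{m,p})}{\|d_m\|_A}.$$

This factor governs the convergence of the second system.

**Proposition 1:** *For every $p\ge0$,*

$$E_p=\vartheta\,\frac{|(r_0,d_m)|}{\|d_m\|_A}\,\sigma_p+\epsilon_p,\qquad |\epsilon_p|\le\frac{E_0}{\mathcal T_p(\gamma)} . \tag{6}$$

*Moreover,*

$$\vartheta=\frac{\|d_m\|_A^2}{\|d_{m-1}\|_A^2}\le\frac1{\gamma^2}. \tag{7}$$

**Proof:** Let $f=S^{-1}u/\|S^{-1}u\|_S$. Since $Ad_m$ is a multiple of $u$, the component of $d_m/\|d_m\|_A$ in $H$ is $\pm f$. Hence $\sigma_p=\operatorname{dist}_S(f,L_p)$. Also, $r_0-\bar r$ belongs to $AK_m$, which is orthogonal to $d_m$, so that

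$$|(\bar r,f)|=|(r_0,d_m)|/\|d_m\|_A .$$

We have $C^{-1}u=(1-\vartheta)S^{-1}u$ and $\tau(S^{-1}u,u)=\vartheta/(1-\vartheta)$. The Sherman–Morrison formula therefore takes the form $S^{-1}=C^{-1}+\vartheta ff^T$, and

$$S^{-1}\bar r=C^{-1}\bar r+\vartheta\,(\bar r,f)\,f . \tag{8}$$

The spectrum of $C$ lies in $[\lambda_-,\lambda_+]$, and $S\le C$. The classical CG bound for $C$ gives

$$\operatorname{dist}_S(C^{-1}\bar r,L_p)\le\operatorname{dist}_C(C^{-1}\bar r,L_p)\le\frac{\|\bar r\|_{C^{-1}}}{\mathcal T_p(\gamma)}\le\frac{E_0}{\mathcal T_p(\gamma)}. \tag{9}$$

Since $\operatorname{dist}_S(\cdot,L_p)$ is a seminorm, (6) follows from (4), (8) and (9).

To prove (7), scale the first system so that $Ad_{m-1}=v_m$, and set $t=e_m^TT_m^{-1}e_m$. Eliminating the second block in (3), we get

$$\|d_{m-1}\|_A^2=e_m^T\big(T_m-\beta^2(C^{-1}u,u)\,e_me_m^T\big)^{-1}e_m=\frac t{1-\vartheta}.$$

The Galerkin correction from $K_m$ lowers this squared error by $t$, which proves the equality in (7). That correction is at least as good as a steepest descent step, which proves the inequality. □

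There are two simple situations in which the first term of (6) is harmless.

- If $r_0$ is orthogonal to $d_m$, the term vanishes.
- If $r_0\in K_{m+1}$, then $w_1=\pm v_{m+1}$. The algorithm continues the first run, and $\sigma_p\le1/\mathcal T_p(\gamma)$.

In general, however, the vectors $w_j$ generated from the second right-hand side must also finish solving the first system. By (7), the weight $\vartheta$ of this requirement is small only if the last step of the first run was very successful.

For later use, let $P$ be the orthogonal projector onto $C^{1/2}L_p$ and put

$$Z_p=\|(I-P)a\|^2=\vartheta-\|Pa\|^2 .$$

Taking $h=a$ in (5) and dividing by the value $\vartheta/(1-\vartheta)$ obtained for $L=\{0\}$, we find

$$\sigma_p^2=\frac{Z_p}{\vartheta\,(1-\vartheta+Z_p)},\qquad\text{and hence}\qquad \vartheta\sigma_p\ge Z_p , \tag{10}$$

where the inequality uses $Z_p\le\vartheta$.

## 4. The worst case

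We allow restarts. A *cycle* consists of $p$ steps, after which the $w_j$ are dropped, $V_m$ is kept, and $z_p$ becomes the new initial guess.

**Proposition 2:**

*(i) For all data and all $p\ge2$,*

$$\frac{E_p}{E_0}\le\min\left\{\frac1{\mathcal T_2(\gamma)},\ \frac{\vartheta+2/\mathcal T_p(\gamma)}{2-\vartheta}\right\}.$$

*(ii) Let $H=H'\oplus H''$ be an orthogonal splitting into invariant subspaces of $C$, and let $\vartheta',\vartheta''>0$ be the squared norms of the two components of $a$. If $r_0$ is a nonzero multiple of the component of $u$ in $H'$, then for every $p$*

$$\frac{E_p^2}{E_0^2}\ge\frac{\vartheta'\vartheta''}{(1-\vartheta')(1-\vartheta'')}, \tag{11}$$

*with equality when $L_p=H'$.*

*(iii) Fix $m\ge1$, $p\ge2$ and $k\ge1$. Over all matrices of any order with spectrum in $[\lambda_-,\lambda_+]$, and all right-hand sides, the supremum of the ratio of the error after $k$ cycles to $E_0$ is exactly $\mathcal T_2(\gamma)^{-k}$.*

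**Proof:** (i) Since $A\bar r-C\bar r\in K_m$, we have $K_{m,2}=K_m+K_2(A,\bar r)$. The CG bound for two steps gives the first estimate.

For the second, let $\Pi$ be the $S$-orthogonal projector onto the span of $f$. By (8),

$$S^{-1}\bar r=\frac2{2-\vartheta}\,C^{-1}\bar r+\frac{\vartheta}{2-\vartheta}\,(2\Pi-I)S^{-1}\bar r .$$

The reflection $2\Pi-I$ preserves the $S$-norm, so (4) and (9) give the result.

(ii) Here $\bar r=r_0$ and $L_p\subset H'$. Scale $r_0$ so that $h=C^{-1/2}r_0$ is the component of $a$ in $H'$. Since $\vartheta=\vartheta'+\vartheta''$, formula (5) yields

$$E_0^2=\frac{\vartheta'(1-\vartheta'')}{1-\vartheta},\qquad \operatorname{dist}_S(S^{-1}\bar r,H')^2=\frac{\vartheta'^2\,\vartheta''}{(1-\vartheta)(1-\vartheta')} .$$

The quotient of these two numbers is the right side of (11).

(iii) The upper bound follows from (i). For the lower bound, set $\alpha=(\lambda_++\lambda_-)/2$, take $\eta>0$ small, and define $A$ by (3) with the following data:

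- $T_m$ has diagonal entries $\alpha$ and off-diagonal entries $\eta/2$;
- $C=\operatorname{diag}(\zeta_1,\dots,\zeta_{2p})$, with distinct $\zeta_i$ within $\eta$ of $\alpha$;
- $u$ is the unit vector with entries proportional to $\sqrt{\zeta_i}$, and $\beta=\alpha/\gamma-\eta$.

Then $\|A-\alpha I\|\le\alpha/\gamma$, so the spectrum lies in $[\lambda_-,\lambda_+]$. The Lanczos algorithm started from $e_1$ reproduces these data.

Let $H'$ and $H''$ correspond to the first and last $p$ coordinates of $H$, so that $\vartheta'=\vartheta''=\vartheta/2$. Choose $r_0$ as in (ii). Then $L_p=H'$, and the first cycle multiplies the error by exactly $\vartheta/(2-\vartheta)$.

The new residual is $\bar r-Cy+\tau(u,y)u$ with $y\in H'$, and it is orthogonal to $H'$. It is therefore a nonzero multiple of the component of $u$ in $H''$. The next cycle exchanges the roles of $H'$ and $H''$, and so on, each cycle giving the same factor. As $\eta\to0$ we have $\vartheta\to\gamma^{-2}$, and

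$$\frac{\vartheta}{2-\vartheta}\to\frac1{2\gamma^2-1}=\frac1{\mathcal T_2(\gamma)}.\qquad\square$$

The block Lanczos method with starting block $\{v_1,w_1\}$ has error at most $E_0/\mathcal T_m(\gamma)$ after $m$ steps, because its subspace contains $K_m(A,\bar r)$. Part (iii) with $k=1$ and $p=m$ thus disproves the equivalence for every $m\ge3$. The argument in [9] fails at the third vector. Indeed $w_2$ involves $v_m$, so $w_3$ involves $Av_m$ and therefore $A^mv_1$, which is in general outside the block subspace.

The mechanism can be checked by hand with $m=1$ and

$$A=\begin{bmatrix}2&1&1\\1&2&0\\1&0&2\end{bmatrix},\qquad v_1=e_1,\qquad r_0=e_2 .$$

The recurrence stops after one step with residual $e_3/3$. Here $\gamma=\sqrt2$, and the error has been multiplied by $1/3=1/\mathcal T_2(\gamma)$.

Parts (i) and (ii) also describe a fixed first run. If the eigenvectors of $C$ can be divided so that $\vartheta'=\vartheta''$, the worst limiting value of $E_p/E_0$ over all second right-hand sides is exactly

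$$\frac{\vartheta}{2-\vartheta}=\frac1{\mathcal T_2\big(\|d_{m-1}\|_A/\|d_m\|_A\big)} .$$

## 5. Random right-hand sides

The right-hand sides of Section 4 are special. We now take

$$r_0=\rho\,(g+\xi_0u),\qquad \rho>0,\quad |\xi_0|\le1, \tag{12}$$

where $g$ is a standard Gaussian vector in $\mathbb R^N$ and the other data are fixed. This covers an unrelated right-hand side $b^{(2)}=g$ with $x_0=0$. It also covers a nearby one, $b^{(2)}=b^{(1)}+\rho g$, when $x_0$ is the computed first solution and the first residual has norm at most $\rho$. Relative errors do not depend on $\rho$, so we set $\rho=1$.

Let $\delta>0$. Call the open interval between two consecutive distinct eigenvalues of $A$ a *$\delta$-regular gap* if its length is at least $\delta/N$, and the component of $v_1$ in each of the two adjacent eigenspaces has squared norm at least $\delta/N$.

**Proposition 3:** *Let $\kappa>1$, $m\ge1$ and $\delta,\varepsilon\in(0,1)$. There are positive constants $c_1,c_2,N_0$, depending only on these four numbers, with the following property. Suppose that $N\ge N_0$, that $[\lambda_-,\lambda_+]=[1,\kappa]$, and that $A$ has $M$ $\delta$-regular gaps. Then under (12), with probability at least $1-\varepsilon$,*

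$$\frac{E_p}{E_0}\le\frac{c_2}{\sqrt N}+\frac1{\mathcal T_p(\gamma)}\quad\text{for all }p,\qquad\qquad \frac{E_p}{E_0}\ge\frac{c_1}{\sqrt N}\quad\text{for all }p\le M-\varepsilon N .$$

The proof uses two lemmas. In both, coordinates in $H$ refer to an orthonormal eigenbasis of $C$, and $P$ is the projector that defines $Z_p$.

**Lemma 1:** *Assume (12). Let $J$ be a fixed set of indices and $\nu=\max_{i\in J}a_i^2$. Then*

$$Z_p\ge\sum_{i\in J}a_i^2(1-P_{ii})+R ,$$

*with equality when $J$ contains all indices. Here $R\to0$ in probability as $\nu\to0$, uniformly in $p$ and over all data with a given $\kappa$.*

**Proof:** Write $\bar r_i=s_i|\bar r_i|$ with $s_i=\pm1$, and let $D=\operatorname{diag}(s_i)$. Since $D$ commutes with $C$, we have $P=DP^0D$, where the projector $P^0$ depends only on the moduli $|\bar r_i|$. Let $a'$ be the vector $Da$ with its entries in $J$ replaced by zero. Expanding $Z_p=\|(I-P^0)Da\|^2$ gives

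$$Z_p=\|(I-P^0)a'\|^2+\sum_{i\in J}a_i^2(1-P_{ii})+R,$$

where

$$R=-2\sum_{i\in J}s_ia_i(P^0a')_i-\sum_{i,j\in J,\ i\ne j}s_is_ja_ia_jP^0_{ij}.$$

Suppose first that $\bar r$ is standard Gaussian in $H$. Given the moduli and the signs outside $J$, the signs in $J$ are independent and uniform. Since $\sum_j(P^0_{ij})^2\le1$, the conditional mean of $R^2$ is at most

$$4\nu\|a'\|^2+2\nu\sum_{i\in J}a_i^2\le4\nu .$$

Under (12), relation (2) shows that $\bar r=g_\perp+\xi u$, where $g_\perp$ is standard Gaussian in $H$ and

$$\xi=\xi_0-\beta e_m^TT_m^{-1}V_m^Tg .$$

The variable $\xi$ is independent of $g_\perp$, and $\mathbb E\,\xi^2\le1+\kappa^2$. Given $\xi$, the density of $\bar r$ with respect to the law of $g_\perp$ has second moment $e^{\xi^2}$. By the Cauchy–Schwarz inequality, for any Borel set $B\subset H$ and any $t>0$,

$$\Pr(\bar r\in B)\le\frac{1+\kappa^2}{t^2}+e^{t^2/2}\,\Pr(g_\perp\in B)^{1/2}. \tag{13}$$

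Since $R$ is a function of $\bar r$, its convergence to zero carries over from the Gaussian case. □

**Lemma 2:** *Under the assumptions of Proposition 3, and for $N\ge16m/\varepsilon$, the eigenbasis can be chosen so that at least $M-3\varepsilon N/4$ indices satisfy*

$$\frac cN\le a_i^2\le\frac4{\varepsilon N},$$

*where $c>0$ depends only on $\kappa,m,\delta,\varepsilon$.*

**Proof:** Let $\lambda_l$ run over the distinct eigenvalues of $A$, and write

$$F(x)=\big((A-x)^{-1}v_m,v_m\big)=\sum_l\frac{\omega_l}{\lambda_l-x},\qquad \omega_l\ge0,\quad\sum_l\omega_l=1 .$$

We discard two families of regular gaps.

First, with $\eta=\varepsilon\delta/(16m)$, discard those within distance $\eta$ of an eigenvalue of $T_{m-1}$. There are at most $(m-1)(2\eta N/\delta+2)\le\varepsilon N/4$ of them. We have

$$v_m=\chi(A)v_1/(\beta_2\cdots\beta_m),$$

where $\chi$ is the characteristic polynomial of $T_{m-1}$ and the off-diagonal entries $\beta_j$ of $T_m$ are at most $\kappa$. At both ends of each remaining gap, therefore, $\omega_l\ge\delta'/N$ with $\delta'=\delta(\eta/\kappa)^{2m-2}$.

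Second, let $\Lambda=16/(\varepsilon\delta)$. By Boole's identity [2], the set of real $x$ where $|F(x)|>\Lambda$ has measure $2/\Lambda$. Discard the gaps that meet this set in measure greater than $\delta/(2N)$. There are at most $\varepsilon N/4$ of them.

In a remaining gap, $F$ increases from $-\infty$ to $+\infty$ and has one zero $\zeta$. The part of the gap where $|F|\le\Lambda$ is an interval containing $\zeta$, of length at least $\delta/(2N)$. It thus contains a point $x$ at distance $h=\delta/(4N)$ from $\zeta$. Assume that $x=\zeta+h$, the other case being symmetric. Let $d$ be the distance from $\zeta$ to the left end of the gap, and $\omega$ the weight at that end. All terms are positive in

$$\Lambda\ge F(x)-F(\zeta)=h\sum_l\frac{\omega_l}{(\lambda_l-\zeta)(\lambda_l-x)} .$$

Since $|\lambda_l-x|\le(1+h/d)|\lambda_l-\zeta|$ for all $l$, we obtain $F'(\zeta)\le\Lambda(1/h+1/d)$. The term of the left end alone gives $\Lambda\ge\omega(1/d-1/h)$. Together these yield

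$$F'(\zeta)\le\frac{2\Lambda}h+\frac{\Lambda^2}\omega\le N\Big(\frac{8\Lambda}\delta+\frac{\Lambda^2}{\delta'}\Big). \tag{14}$$

Now let $y=(A-\zeta)^{-1}v_m$. Then $(y,v_m)=F(\zeta)=0$ and $\|y\|^2=F'(\zeta)$. Multiplying $(A-\zeta)y=v_m$ by $V_{m-1}^T$ gives $(T_{m-1}-\zeta)V_{m-1}^Ty=0$. Since $\zeta$ is not an eigenvalue of $T_{m-1}$, it follows that $y\in H$. By (3), we then have $Cy=\zeta y$ and $\beta(u,y)=1$. The squared coordinate of $a$ along $y/\|y\|$ is consequently

$$\frac{\tau}{\zeta\beta^2F'(\zeta)}\ge\frac1{\kappa^2F'(\zeta)} ,$$

which is at least $c/N$ by (14).

Different gaps give orthogonal eigenvectors of $C$. Finally, since $\|a\|<1$, at most $\varepsilon N/4$ indices violate the upper bound. □

**Proof of Proposition 3:** The variable $X=(r_0,d_m)/\|d_m\|$ is normal, with variance $1$ and mean in $[-1,1]$. With probability at least $1-\varepsilon/2$, $|X|$ lies between two positive constants depending only on $\varepsilon$. We also have $\kappa^{-1/2}\le\|d_m\|/\|d_m\|_A\le1$.

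Next, $\|\bar r\|/\sqrt\kappa\le E_0\le\|r_0\|$, and $\bar r$ and $g$ have the same component in $K_{m+1}^\perp$. Hence, with probability tending to one,

$$\tfrac12\sqrt{N/\kappa}\le E_0\le2\sqrt N .$$

The upper bound now follows from (6) and $\vartheta\sigma_p\le1$.

For the lower bound we may assume that $M\ge\varepsilon N$. By monotonicity it suffices to treat $p=\lfloor M-7\varepsilon N/8\rfloor$. Let $J$ be the set of indices given by Lemma 2. Since $P$ has trace at most $p$,

$$\sum_{i\in J}a_i^2(1-P_{ii})\ge\frac cN\,(|J|-p)\ge\frac{c\,\varepsilon}8 .$$

By Lemma 1 and (10), $\vartheta\sigma_p\ge c\varepsilon/16$ with probability tending to one. Then (6) gives

$$E_p\ge\frac{c\,\varepsilon\,|X|}{16\sqrt\kappa}-\frac{2\sqrt N}{\mathcal T_p(\gamma)} .$$

The last term tends to zero because $p\ge\varepsilon N/8-1$. All these limits are uniform over the admissible data, and division by $E_0$ completes the proof. □

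For example, let the eigenvalues be equally spaced in $[1,\kappa]$, and let $v_1$ be uniform on the unit sphere and independent of $g$. For small enough $\delta$, the law of large numbers gives $M\ge(1-\varepsilon)N$ with probability tending to one. The modified Lanczos algorithm then typically needs more than $(1-2\varepsilon)N$ steps to bring $E_p/E_0$ below $c_1/\sqrt N$. A fresh CG run from $z_0$ does this in $O(\log N)$ steps.

For a model problem the shape of the plateau can be found. Up to scaling, the matrix below is that of an implicit Euler step for the heat equation in one dimension.

**Proposition 4:** *Fix $\gamma>1$. Let $A=\operatorname{tridiag}(-1,2\gamma,-1)$ and $v_1=e_1$, and assume (12). Let $m$ and $p$ depend on $N$ in any way such that $n=N-m\to\infty$ and $1\le p\le n$. Then*

$$\sigma_p^2-\frac{n-p}{n-\vartheta p}\longrightarrow0\quad\text{in probability.}$$

**Proof:** The matrix $C$ is the same Toeplitz matrix, of order $n$, and $u$ is its first coordinate vector up to sign. Its eigenvalues $\zeta_i=2\gamma-2\cos\frac{i\pi}{n+1}$ lie in $\Delta=[2\gamma-2,2\gamma+2]$, and $u_i^2=\frac2{n+1}\sin^2\frac{i\pi}{n+1}$. Thus

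$$a_i^2=\frac{\varphi(\zeta_i)}{n+1},\qquad \varphi(x)=\tau\,\frac{4-(x-2\gamma)^2}{2x}.$$

The function $\varphi$ is a combination of $x$, $1$ and $1/x$ with bounded coefficients. Let $\mu$ be the arcsine distribution on $\Delta$. We claim that, with probability tending to one,

$$\operatorname{tr}\big(\varphi(C)P\big)=p\int\varphi\,d\mu+O(\log n)\qquad\text{for all }p\le n. \tag{15}$$

The argument is a version of the classical one of Erdős and Turán [4].

By (13), all coordinates of $r'=C^{1/2}\bar r$ have modulus between $n^{-2}$ and $n$ with probability tending to one. Assume this, and let $\chi(x)=\prod_{j\le p}(x-\theta_j)$ be the characteristic polynomial of the section of $C$ in the range $K_p(C,r')$ of $P$. It minimizes $\|\chi(C)r'\|$ among monic polynomials of degree $p$. The monic Chebyshev polynomial of $\Delta$ is bounded there by $2$, so $|\chi(\zeta_i)|\le2n^{7/2}$ for all $i$.

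For $p<n$, expand $\chi$ in the Chebyshev polynomials of the second kind $U_j(\gamma-x/2)$, $j<n$. They are orthonormal for the weights $u_i^2$ at the points $\zeta_i$, and bounded by $n$ on $\Delta$. The Cauchy–Schwarz inequality gives $|\chi|\le2n^5$ on $\Delta$. For $p=n$ the same bound holds because $\chi=\pm U_n(\gamma-x/2)$.

The function

$$\psi(z)=\log|\chi(z)|-p\int\log|z-x|\,d\mu(x)$$

is harmonic outside $\Delta$, including at infinity, where it vanishes. The integral is zero on $\Delta$, so $\psi\le\log(2n^5)$ by the maximum principle. Harnack's inequality, applied to $\log(2n^5)-\psi$, shows that $\psi=O(\log n)$ in fixed neighbourhoods of $\infty$ and $0$. The first order terms of its expansions at these two points are then also $O(\log n)$, that is,

$$\sum_j\theta_j^{\pm1}=p\int x^{\pm1}d\mu+O(\log n).$$

Now $\operatorname{tr}P=p$ and $\operatorname{tr}(CP)=\sum_j\theta_j$. In a Krylov subspace, the section of $C^{-1}$ and the inverse of the section of $C$ differ by a matrix of rank at most one and of norm at most $\|C^{-1}\|$. Hence $\operatorname{tr}(C^{-1}P)=\sum_j\theta_j^{-1}+O(1)$, which proves (15).

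Using (15) for $p$ and for $n$, we get

$$\sum_ia_i^2(1-P_{ii})=\vartheta\,(1-p/n)+O(n^{-1}\log n).$$

By Lemma 1, $Z_p-\vartheta(1-p/n)\to0$ in probability. Since $(2\gamma+2)^{-2}\le\vartheta\le\gamma^{-2}$, the result follows from (10). □

Thus, after $tn$ steps with $0<t<1$, the leading term of (6) has been multiplied only by a factor close to $\sqrt{(1-t)/(1-\vartheta t)}$, although the condition number is bounded.

## 6. Practical Considerations

The usual Lanczos stopping test does not apply to the modified algorithm. Let $W_p=[w_1,\dots,w_p]$ and write $z_p=z_0+V_ms+W_p\bar s$. Then (2) and the Galerkin condition give

$$b^{(2)}-Az_p=-\bar\beta_{p+1}\bar s_p\,w_{p+1}-\beta s_m\,(I-W_pW_p^T)v_{m+1}.$$

The usual test sees only the first term. In the $3\times3$ example it would report an exact solution.

There are two inexpensive ways to avoid the stagnation. The first is to generate the $w_j$ with $S$ in place of $C$. This is mathematically the augmented CG method of Erhel and Guyomarc'h [5], and it gives $E_p\le E_0/\mathcal T_p(\gamma)$.

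No other matrix $B=S+\omega uu^T$ will do, unless $u$ is an eigenvector of $S$. Indeed, let $\omega\ne0$ and take for $\bar r$ an eigenvector of $B$ with $(u,\bar r)\ne0$. The Krylov subspace of $B$ is then the span of $\bar r$. It does not contain $S^{-1}\bar r$, because $S\bar r$ is not parallel to $\bar r$.

The second way recovers the property sought in [9]. One omits the orthogonalization against $v_m$ and only records inner products with $v_{m+1}$.

**Proposition 5:** *Suppose that $p$ steps of the ordinary Lanczos algorithm for $A$, started from $\bar r$, produce $Q_p=[q_1,\dots,q_p]$ and the tridiagonal matrix $\tilde T_p$ with entries $\tilde\alpha_j,\tilde\beta_j$. Starting from $h_0=h_1=0$ in $\mathbb R^m$, define*

$$y_j=T_mh_j+\beta\,(q_j,v_{m+1})\,e_m\quad(j\le p),\qquad \tilde\beta_{j+1}h_{j+1}=y_j-\tilde\alpha_jh_j-\tilde\beta_jh_{j-1}\quad(j<p),$$

*and let $Y=[y_1,\dots,y_p]$. Then the system*

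$$\begin{bmatrix}T_m&Y\\Y^T&\tilde T_p\end{bmatrix}\begin{bmatrix}s\\ \tilde s\end{bmatrix}=\begin{bmatrix}0\\ \|\bar r\|e_1\end{bmatrix} \tag{16}$$

*is consistent. For any solution, $z_0+V_ms+Q_p\tilde s$ is the Galerkin approximation in $z_0+K_m+K_p(A,\bar r)$. For $p=m$ this is the block Lanczos approximation with starting block $\{v_1,w_1\}$.*

**Proof:** We have $V_m^Tq_1=0$. By (2) and the recurrence for the $q_j$, induction gives $h_j=V_m^Tq_j$ and $y_j=V_m^TAq_j$. Hence (16) is the system of normal equations for minimizing the $A$-norm of the error over the span of $[V_m,Q_p]$. □

Compared with a fresh Lanczos run, each step costs one more inner product of length $N$ and $O(m)$ further operations. At the end one solves a system of order $m+p$. The saved vectors $v_1,\dots,v_m$ are read only for the initial projection and for forming the solution. The matrix in (16) becomes ill conditioned when the two subspaces nearly intersect, and we make no claim about the behaviour of this variant in floating point arithmetic.
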